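# Equitable Facility Location with General Demand: Closest Assignment Costs a Constant Factor in Distance

Claude

*Autonomous unpublished manuscript*

We study the location of identical congested facilities when each customer uses the closest one. The region is convex and has dimension at least two, distance is Euclidean, and demand has an arbitrary density. Let $\rho$ be the smallest radius at which every ball centered in the region holds one facility's share of demand. We prove that, for every number of facilities, there are distinct locations that attract exactly equal demand and cover the region within distance $K\rho$. No equitable solution has radius below $\rho/2$. The constant $K$ does not depend on the demand, the region, the dimension, or the number of facilities. Consequently, any design that covers the region and assigns customers centrally can be replaced by a closest-assignment design with the same number of facilities, the same capacity, and a coverage radius larger by an absolute factor. On a line, no factor suffices. The proof is topological, the constant is very large, and some facilities may be very close together.

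*Key words:* facility location; congestion; closest assignment; equitable configuration; Voronoi partition

## 1. Introduction

A planner who opens clinics or service offices decides where they are and how large they are, but rarely decides who visits them. Customers tend to choose the nearest facility. Location is then the only tool for spreading the workload, and it must also keep travel distances short. These two uses can conflict: a facility that is moved to relieve one neighbor changes the loads of all its other neighbors. It is therefore natural to ask how much capacity, or how much convenience, is lost because customers cannot be directed.

Location models with congestion and fixed servers go back to Marianov and Serra (1998) and are reviewed by Berman and Krass (2002). Our starting point is the Stochastic Capacity and Facility Location Problem (SCFLP) of Baron et al. (2008). They reduce it to the deterministic Equitable Location Problem (ELP), which minimizes the largest load subject to a coverage constraint. Its ideal solution is an equitable facility configuration (EFC), in which all loads are equal. They give conditions for the existence and feasibility of an EFC on a line, show that one need not exist there, and leave more general spaces open. Baron et al. (2007) and Suzuki and Drezner (2009) develop bounds and numerical methods for the plane, focusing on uniform demand. Pavone et al. (2009) prove that equitable Voronoi partitions of a convex region exist when the density is constant.

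More is known when assignments can be controlled. Prices, or weights, can produce any prescribed loads at given sites (Aurenhammer et al. 1998, Geiß et al. 2013). With directed assignment, the ELP is a continuous version of the capacitated center problem (Khuller and Sussmann 2000). Gigante and Leopardi (2017) and Voinov (2026) construct partitions into pieces of equal or prescribed measure and small diameter. Their pieces need not be Voronoi regions, and their constants depend on the regularity of the measure. Under closest assignment, Jung et al. (2019) bound each customer's distance by twice a local "neighborhood radius," but their evidence on load balance is empirical. To the best of our knowledge, no distribution-free result has combined closest assignment, exact loads, and near-optimal coverage.

We provide such a result for convex regions of dimension at least two with Euclidean distance. The demand density may be unbounded, discontinuous, or zero on large sets. Theorem 1 determines the smallest coverage radius of an EFC up to an absolute constant. Theorem 2 shows that closest assignment requires no extra facilities and no extra capacity once the coverage radius is multiplied by an absolute constant. Both are existence results. They require coverage of the whole region, as the SCFLP does, and they guarantee distinct locations rather than a prescribed separation.

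The model is defined in §2, and the main results are stated in §3. Section 4 constructs the EFC. Section 5 shows what cannot be improved, and §6 lists open questions. Proofs that are not given in the text appear in the technical appendix.

## 2. Model

Let $P\subset\mathbb R^N$, $N\ge2$, be compact and convex with nonempty interior. Distance is Euclidean, and $B(z,\rho)$ is the closed ball with center $z$ and radius $\rho$. Demand arrives at total rate $\Lambda$. Its spatial distribution is a probability measure $F$ on $P$ that has a density. These assumptions hold throughout, except in Example 1.

A *location vector* $\mathbf x=(x_1,\dots,x_M)$ consists of $M$ distinct points of $P$. Facility $j$ serves its Voronoi region
$$V_j=\{z\in P:\ \|z-x_j\|\le\|z-x_i\|\text{ for all }i\}$$
and has load $\lambda_j=\Lambda F(V_j)$. We write $\lambda^{\max}=\max_j\lambda_j$ and
$$R(\mathbf x)=\max_{z\in P}\min_j\|z-x_j\|.$$
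The vector is *feasible* for coverage radius $r>0$ if $R(\mathbf x)\le r$. Baron et al. (2008) also impose a separation $\varepsilon$ between facilities. Our vectors satisfy that constraint for all sufficiently small $\varepsilon$, with a threshold that depends on the instance.

Congestion enters through the capacity $\mu(\lambda)$ needed to meet the waiting-time standard at arrival rate $\lambda$. We assume only that $\mu$ is nondecreasing, which Baron et al. (2008, §3.2) establish for their single- and multiple-server queues. The SCFLP is then
$$Z^C(r)=\inf\{C_M+c_M\,\mu(\lambda^{\max}):\ M\ge1,\ R(\mathbf x)\le r\},\tag{1}$$
where $C_M,c_M>0$ and $C_M\to\infty$.

A *directed solution* with radius $r$ consists of points $x_1,\dots,x_M\in P$, not necessarily distinct, whose balls $B(x_j,r)$ cover $P$, together with a decomposition of $\Lambda F$ into $M$ nonnegative measures. The $j$th measure is concentrated on $B(x_j,r)$, and its mass is the load $\lambda_j$. Let $Z^D(r)$ be the infimum of the cost in (1) over directed solutions.

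**Definition 1.** A location vector is an *EFC* if $\lambda_j=\Lambda/M$ for all $j$.

**Definition 2.** The *share radius* is
$$\rho_M=\min\{\rho:\ F(B(z,\rho))\ge 1/M\text{ for all }z\in P\}.$$

Thus $\rho_M$ is the largest value over $P$ of the neighborhood radius of Jung et al. (2019). It is positive, and it can be evaluated without solving a location problem.

## 3. Equitable Configurations and the Cost of Closest Assignment

### 3.1. Existence and Feasibility of EFC

If coverage is ignored, the obstruction to equity on the line disappears in two or more dimensions.

**Proposition 1.** *An EFC exists for every $M$.*

The proof places all facilities in one small cluster, so it says nothing useful about travel distance. Our main result adds coverage.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every $N\ge2$, every convex region $P$ and demand distribution $F$ as in §2, and every $M\ge1$, there is an EFC $\mathbf x$ with*
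$$R(\mathbf x)\le K\rho_M.$$
*Conversely, every solution with equal loads, whether closest or directed, has radius at least $\rho_M/2$.*

The converse is immediate. If the radius is $r$, each $z\in P$ is within $r$ of a facility, and all customers of that facility lie in $B(z,2r)$. The upper bound is proved in §4.

**Corollary 1.** *Let $f(\rho)=\min_{z\in P}F(B(z,\rho))$. A feasible EFC for radius $r$ exists whenever $Mf(r/K)\ge1$. None exists when $Mf(2r)<1$.*

Up to a constant factor in the radius, feasibility therefore depends only on the least populated neighborhood. Peaks of demand create no further obstacle, however sharp they are.

### 3.2. Closest Versus Directed Assignment

Optimal solutions need not have equal loads, because facilities in sparse areas may be needed only for coverage. Theorem 1 still applies if idle capacity is filled with fictitious demand.

**Theorem 2.** *Under the assumptions of §2, suppose a directed solution has $M$ facilities, radius $r$, and loads at most $\lambda$. Then there is a location vector $\mathbf x$ with $M$ facilities such that $R(\mathbf x)\le2Kr$ and, under closest assignment, all loads are at most $\lambda$.*

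*Proof.* For each facility $j$ of the directed solution, spread fictitious demand of rate $\lambda-\lambda_j$ uniformly over the part of $P$ within distance $r$ of it. The padded demand has a density and total rate $M\lambda$. Every ball $B(z,2r)$ with $z\in P$ contains padded demand at least $\lambda$, so the share radius is at most $2r$. Theorem 1 gives a vector with radius at most $2Kr$ and all padded loads equal to $\lambda$. The true loads are no larger. ∎

We have no control over the regularity of the padded density. This is why Theorem 1 must be distribution-free.

**Corollary 2.** *For every $r>0$ and every cost structure in (1),*
$$Z^C(2Kr)\le Z^D(r)\le Z^C(r).$$

If the radius cannot be relaxed, a number of extra facilities that does not depend on demand is enough. Let $M^0(r)$ be the smallest number of balls of radius $r$, centered in $P$, that cover $P$.

**Corollary 3.** *Let $M_1=M^0(r/(2K))$. For every $F$ as in §2 and every $M>M_1$, some location vector that is feasible for radius $r$ satisfies*
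$$\frac{M\lambda^{\max}-\Lambda}{\Lambda}\le\frac{M_1}{M-M_1}.$$

*Proof.* Spread fictitious demand $\Lambda/(M-M_1)$ over the part of $P$ in each of the $M_1$ covering balls. One facility's share of the padded demand is then $\Lambda/(M-M_1)$, and the share radius is at most $r/K$. Apply Theorem 1. ∎

The left side is the "EFC Gap" that Baron et al. (2008) study numerically on the line. For fixed $P$ and $r$ in dimension two or more, its optimal value is $O(1/M)$, uniformly over all densities.

### 3.3. Equity as a Decision Rule

Baron et al. (2008) propose opening the smallest number of facilities for which a feasible EFC exists, and they ask for theoretical support for this rule. Corollary 1 identifies that number up to a constant factor in the radius. It also shows when the rule fails.

Suppose a ball $B(z,2r)$, with $z\in P$, holds only a share $\delta$ of demand. The rule opens at least $1/\delta$ facilities, so its cost is unbounded as $\delta\to0$. The optimal cost remains at most $C_{M^0(r)}+c_{M^0(r)}\mu(\Lambda)$.

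The proof of Theorem 2 gives a form of the principle that is always valid. Every directed solution is matched in cost by an EFC for a suitably *padded* demand, at $2K$ times the radius.

## 4. Construction of a Feasible EFC

We first let groups of facilities slide along a route through $P$, merging when they meet, until every occupied point attracts an integer number of shares. We then cut the region of each occupied point into wedges of one share each. Finally, we pull the collocated facilities slightly apart so that customers follow these wedges. The last step disturbs the loads, and a fixed-point argument removes the error exactly.

Partitions into wedges, or fans, are a standard tool in mass partition problems (Bárány and Matoušek 2001), as are topological arguments based on symmetry (Blagojević and Ziegler 2014). Voronoi diagrams of coinciding points are studied by Lindenbergh (2002).

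Measure length in units of $\rho_M$, and let $m=MF$. Then
$$m(P)=M,\qquad m(B(z,1))\ge1\quad\text{for all }z\in P.\tag{2}$$
We seek Voronoi regions of $m$-mass one. Let $\ell$ be a sufficiently large absolute constant. If the diameter of $P$ is less than $25\ell$, Proposition 1 suffices, so we assume it is at least $25\ell$.

### 4.1. The Route

**Lemma 1.** *There is a continuously differentiable unit-speed curve $\gamma:[0,L^+]\to\operatorname{int}P$ such that:*

1. *$\|\gamma'(t)-\gamma'(t')\|\le14|t-t'|/\ell$ for all $t,t'$.*
2. *$\|\gamma(t)-\gamma(t')\|\ge\min\{|t-t'|/2,\ \ell/3\}$ for all $t,t'$.*
3. *The curve ends with a straight segment of length $2\ell/3$.*
4. *Every point of $P$ is within $4900\ell$ of the curve.*

One more parameter is needed to adjust the load at the end of the route. Place the origin at $\gamma(L^+)$, and let $e$ be the unit direction of the final segment. Set
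$$L=L^+-\ell/6,\qquad h=\gamma(L)=-(\ell/6)e,\qquad \Gamma=\gamma([0,L]).$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $0\le u\le1/50$ and $0\le t\le L$, define
$$\Phi_u(z)=\left(1-u\,\chi\!\left(\frac{\|z\|}{50000\ell}\right)\right)z,\qquad \gamma_u(t)=\Phi_u(\gamma(t)).$$
Thus $u$ draws the nearby part of the route toward the origin.

The curve $\gamma_u$ lies in $\operatorname{int}P$ by convexity. In operator norm, $\|D\Phi_u-I\|\le1/10$ and $\|D^2\Phi_u\|=O(1/\ell)$, where all implied constants are absolute. Hence $\gamma_u'$ is $O(1/\ell)$-Lipschitz, and
$$0.9\le\|\gamma_u'\|\le1.1,\qquad \|\gamma_u(t)-\gamma_u(t')\|\ge\min\{0.45|t-t'|,\ 0.3\ell\}.\tag{3}$$
The map $\Phi_u$ moves no point more than $2000\ell$, so every point of $P$ is within $7000\ell$ of $\gamma_u$.

### 4.2. Hubs with Integer Loads

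**Groups.** Let
$$A=\{z\in P:\ \|z-h\|<\|z-y\|\text{ for all }y\in\Gamma\setminus\{h\}\}.$$
Let $A_0$ be the part of $P$ in the four unit balls centered at $h+3ie$, $i=1,\dots,4$. By Lemma 1, each point of $\Gamma$ either lies on the final straight segment or has norm at least $\ell/3$. Therefore $A_0\subset A$, and $m(A_0)\ge4$ by (2).

Choose an even integer $k^*$ with
$$m(A)-3\le k^*\le m(A)-1.\tag{4}$$
Then $2\le k^*\le M-1$. Divide the facilities into $n\ge2$ groups of sizes
$$k_1\in\{1,2\},\qquad k_2=\dots=k_{n-1}=2,\qquad k_n=k^*.$$
Every group after the first has even size. This is essential in Lemma 3.

**Trial demands.** Let $\eta=1/(100M)$. Choose a measure $\hat m$ on $P$ with positive density and total mass $M$ such that $|\hat m(E)-m(E)|\le\eta/4$ for all measurable $E$.

Consider the functions $w:P\to[1-\eta,1+\eta]$ that satisfy $\int w\,d\hat m=M$ and are constant on the pieces of some partition of $P$ into at most $M$ convex sets. Partitions are always understood up to null sets. Let $\mathcal N$ be the closed convex hull of these functions in $L^1(\hat m)$. They form a relatively compact set by the Blaschke selection theorem, so $\mathcal N$ is compact by Mazur's theorem.

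We identify $w\in\mathcal N$ with the measure $\nu=w\hat m$. Each $\nu\in\mathcal N$ has positive density and total mass $M$, and
$$|\nu(E)-m(E)|\le1/50\quad\text{for all measurable }E.\tag{5}$$

**States.** A *state* is a triple $\omega=(\nu,u,g)$ in the compact convex set
$$\Omega=\mathcal N\times[0,1/50]\times\Big\{g\in\mathbb R^{n-1}_+:\ \sum_i g_i=L\Big\}.$$
Group $i$ is placed at $y_i=\gamma_u(t_i)$, where $t_i=g_1+\dots+g_{i-1}$. In particular, $t_1=0$ and $t_n=L$.

The distinct occupied points are called *hubs*. A hub $y$ holds consecutive groups $a,\dots,b$. Let $W\subset P$ be its Voronoi region among the hubs, and let $T$ be the unit tangent of the route at $y$. The *front half* of $W$ is the part where $(z-y)\cdot T\ge0$, and the *rear half* is the part where $(z-y)\cdot T\le0$.

For $i<j$, let $e_{ij}$ be the unit vector from $y_i$ to $y_j$, or the unit tangent if these points coincide. Put $e_{ji}=-e_{ij}$ and
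$$U_i=\Big\{z\in P:\ \Big(z-\frac{y_i+y_j}{2}\Big)\cdot e_{ij}\le0\text{ for all }j\ne i\Big\}.$$
If $a=b$, then $U_a=W$. If $a<b$, then $U_a$ is the rear half, $U_b$ is the front half, and the sets between them are null.

The vectors $e_{ij}$ are continuous in the state. Hence the sets $U_i$ vary continuously *in measure*, that is, in the volume of the symmetric difference. It follows that the cumulative excess loads
$$\Delta_i=\sum_{j\le i}\big(\nu(U_j)-k_j\big),\qquad \Delta_0=\Delta_n=0,$$
are continuous. We call a state *balanced* if
$$\Delta_i\ge0\quad\text{and}\quad g_i\Delta_i=0,\qquad i=1,\dots,n-1.\tag{6}$$
In a balanced state, the $\nu$-mass of each hub's region equals its number of facilities.

On a line, conditions of this kind lead to the Lindley-type recursion $y_{i+1}=\max\{y_i,2q_i-y_i\}$, where the $q_i$ are demand quantiles. In our setting, different passes of the route compete for customers, so (6) must be solved as a system.

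Let $\Delta_*=\min_{1\le i<n}\Delta_i$. Let $\tilde g(\omega)$ be the Euclidean projection of $g-(\Delta_1,\dots,\Delta_{n-1})$ onto the simplex of gaps. Let $\tilde u(\omega)$ be the projection of $u-\Delta_*$ onto $[0,1/50]$.

**Lemma 2.** *A state with $\tilde g(\omega)=g$ and $\tilde u(\omega)=u$ is balanced. In every balanced state, each point of $P$ is within $8000\ell$ of a hub.*

### 4.3. Dividing the Region of a Hub

Choose a unit normal $T^\perp$ to the route, continuously in $(u,t)$. This is possible because $N\ge2$ and the parameter rectangle is contractible.

In a balanced state, consider a hub $y$ with groups $a,\dots,b$ and $k=k_a+\dots+k_b$ facilities. Give each $z\in W$ the polar angle of the projection of $z-y$ onto the plane of $T$ and $T^\perp$. Measure it so that $-T^\perp$ has angle $0$ and $T$ has angle $\pi/2$. The front half then has angles in $[0,\pi]$.

Let $H(\theta)$ be the $\nu$-mass of the part of $W$ with angle in $[0,\theta]$, extended to $\mathbb R$ by $H(\theta+2\pi)=H(\theta)+k$. The function $H$ is continuous. It is strictly increasing because $y$ is interior to $W$ and $\nu$ has positive density.

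For $s\in\mathbb R$, the *$s$-fan* cuts $W$ at the angles $H^{-1}(s+j)$, $j\in\mathbb Z$. It depends only on $s$ modulo one and has $k$ sectors, each of $\nu$-mass one. Sector $j$ has opening
$$\alpha_j(s)=H^{-1}(s+j+1)-H^{-1}(s+j).$$
The fan is *convex* if $k=1$ or all openings are at most $\pi$.

When $a<b$, the masses of the front and rear halves are
$$\varphi=H(\pi)=k_b-\Delta_{b-1},\qquad k-\varphi=k_a+\Delta_a\ge1.\tag{7}$$
We call the hub *critical* if $a<b$ and $\Delta_{b-1}=0$. These are the hubs that can split under a small change of state. At a critical hub $\varphi$ is an integer, so the $0$-fan has cuts at $0$ and $\pi$ and is convex.

Write $\langle s\rangle$ for the distance from $s$ to the nearest integer. A pair $(\omega,\mathbf s)$, with $\omega$ balanced and $\mathbf s\in(\mathbb R/\mathbb Z)^n$, is *admissible* if both of the following hold at every noncritical hub:

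- The $s_b$-fan is convex.
- If $a<b$, then $\langle s_b\rangle\le\Delta_{b-1}$.

Let $\mathcal A$ be the set of admissible pairs. The *layout* of such a pair uses the $s_b$-fan at each noncritical hub and the $0$-fan at each critical hub. It partitions $P$ into $M$ closed convex *districts*. Each district is attached to a hub and has $\nu$-mass one.

**Lemma 3.**

1. *There are continuous functions $\psi_i(\omega,s)$, defined for balanced $\omega$ and real $s$, with $\psi_i(\omega,s+1)=-\psi_i(\omega,s)$, such that $(\omega,\mathbf s)$ is admissible exactly when $\psi_i(\omega,s_i)=0$ for $i=1,\dots,n$. In particular, $\mathcal A$ is compact.*
2. *The layout is continuous on $\mathcal A$. That is, along a convergent sequence the districts can be numbered so that they converge in measure to the limiting districts, and their hubs converge to the corresponding hubs.*

### 4.4. Separating the Facilities and Correcting the Loads

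**Lemma 4.** *For each admissible pair, one can assign to every district $D$ a point $x_D\in P$ within distance one of its hub, continuously on $\mathcal A$, so that the $M$ points are distinct and their Voronoi regions $V_D$ satisfy*
$$|m(V_D)-m(D)|\le\eta/4.$$

The last ingredient is a combination of Schauder's theorem and the intermediate value theorem. It follows from a standard parity argument.

**Lemma 5.** *Let $\Omega$ be a nonempty compact convex subset of a normed space. Let $\Theta:\Omega\times(\mathbb R/\mathbb Z)^n\to\Omega$ and $\psi_i:\Omega\times\mathbb R\to\mathbb R$ be continuous, with $\psi_i(\omega,s+1)=-\psi_i(\omega,s)$. Then some $(\omega,\mathbf s)$ satisfies $\Theta(\omega,\mathbf s)=\omega$ and $\psi_i(\omega,s_i)=0$ for $i=1,\dots,n$.*

*Proof of the upper bound in Theorem 1.* For an admissible pair, define a new trial demand
$$\tilde\nu=\sum_D\frac{m(V_D)}{\hat m(D)}\,\hat m|_D.\tag{8}$$
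We have $|m(V_D)-\hat m(D)|\le\eta/2$ and $\hat m(D)\ge1/(1+\eta)\ge1/2$. Each ratio in (8) therefore lies in $[1-\eta,1+\eta]$. The total mass is $M$, so $\tilde\nu\in\mathcal N$. By Lemmas 3 and 4, $\tilde\nu$ is continuous on $\mathcal A$.

A continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously to the whole space, with values in that convex set (Dugundji 1951). Use this result to extend $\tilde\nu$ to $\Omega\times(\mathbb R/\mathbb Z)^n$. Extend each $\psi_i$ to $\Omega\times(\mathbb R/2\mathbb Z)$ in the same way. Then replace it by $[\psi_i(\omega,s)-\psi_i(\omega,s+1)]/2$, which changes nothing on balanced states.

Apply Lemma 5 with $\Theta=(\tilde\nu,\tilde u,\tilde g)$. The resulting state is balanced by Lemma 2, and the resulting pair is admissible by Lemma 3. Thus (8) holds with $\tilde\nu=\nu$, and every district satisfies
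$$m(V_D)=\tilde\nu(D)=\nu(D)=1.$$
The points $x_D$ form an EFC. By Lemmas 2 and 4, its radius is at most $K=8000\ell+1$. ∎

## 5. Limits of the Results

The first example shows that Theorem 2 and Corollary 3 require a second dimension.

**Example 1 (No Factor Suffices on a Line).** Let demand on $[0,1]$ be divided equally among $q$ towns. Each town is an interval of length $w$, and the gaps between towns exceed $2w$. Take $M=3q-1$.

Suppose $\lambda^{\max}<\Lambda/(2q)$ under closest assignment. Then each town is served by at least three facilities. One of them has its whole Voronoi interval inside the town and is therefore located there. It follows that all three are within $w$ of the town. No facility is within $w$ of two towns, so $3q$ facilities would be needed.

Thus $\lambda^{\max}\ge\Lambda/(2q)$ at every coverage radius, while directed assignment with $r=1$ attains $\Lambda/(3q-1)$. The ratio of these loads tends to $3/2$.

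The second example shows that some increase in radius is unavoidable.

**Example 2 (The Factor Is at Least 4/3).** Let $P=[0,1]\times[0,w]$ and $M=2$. Let the density be positive and depend only on the first coordinate, with median $3/4$. Directed facilities at abscissas $3/8$ and $7/8$ achieve equal loads with radius at most $3/8+w$.

Now fix $r<1/2$. A location vector feasible for $r$ has one abscissa at most $r$ and the other in $[1-r,1]$. Within $P$, its bisector has abscissa at most $(1+r)/2+O(w)$. For small $w$ this is below the median, so the loads are unequal. Hence the factor $2K$ in Theorem 2 cannot be replaced by a number below $4/3$.

## 6. Summary

In a convex Euclidean region of dimension at least two, location alone can equalize loads exactly for any demand density. The best coverage radius of such a configuration is within an absolute factor of the share radius. As a result, the power to direct customers to identical facilities is worth at most a constant factor in coverage radius. On a line it can be worth a substantial amount of capacity at every radius, so conclusions drawn from linear models should be carried to the plane with care.

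Several questions remain. Our constant is far too large for practical use, and the best factor in Theorem 2 is known only to be finite and at least $4/3$. The proof gives neither an efficient algorithm nor an explicit lower bound on the separation of facilities. We have also not treated other norms, nonconvex regions, nonidentical capacities, or coverage of only those points that generate demand.

## Technical Appendix

### Proof of Proposition 1

Let $m=MF$, and let $e,e'$ be orthonormal vectors. Choose $p\in\operatorname{int}P$ such that $m\{z:(z-p)\cdot e\le0\}<1/2$. For $t$ in the unit simplex of $\mathbb R^M$, put
$$x_j=p+\varepsilon t_je+\varepsilon^2je'.$$
For small $\varepsilon>0$, these are distinct points of $P$.

If $t_j=0$, then $t_i\ge1/M$ for some $i$. The region $V_j$ lies in the half-space of points at least as close to $x_j$ as to $x_i$. As $\varepsilon\to0$, this half-space tends to $\{z:(z-p)\cdot e\le0\}$, uniformly in $t$. We can therefore fix $\varepsilon$ so that $t_j=0$ implies $m(V_j)<1$.

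By Brouwer's theorem, the continuous map
$$t_j\mapsto\frac{t_j+(1-m(V_j))^+}{1+\sum_i(1-m(V_i))^+}$$
has a fixed point. If the masses there are unequal, the denominator exceeds one and $m(V_j)>1$ for some $j$. This forces $t_j=0$, a contradiction. ∎

### Proof of Lemma 1

Replace $P$ by a slightly smaller homothetic copy in its interior. We may assume that the copy has diameter $d\ge24\ell$ and that every original point is within $\ell$ of it. Let $\sigma=2400\ell$.

*Step 1. A shortest tour passes each place only a few times.* Let $Q$ be compact and convex, and let $o\in Q$. Take a maximal set $X\subset Q$ that contains $o$ and has mutual distances at least $\sigma$. Let $\tau:[0,S]\to Q$ be a shortest closed tour of $X$, starting at $o$ and traversed at unit speed. It is a polygon in which each point of $X$ is listed once as a vertex, except that $o$ is listed at both ends. We allow $S=0$.

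We claim that there are no five times, pairwise more than $\sigma/2$ apart, at which $\tau$ is within $\sigma/100$ of one point $z$.

Suppose there are. The time windows of radius $\sigma/4$ around them are disjoint. Their images lie in the open ball of radius $\sigma/2$ about $z$, which contains at most one point of $X$. At most two windows therefore contain a vertex time, and at least three are straight pieces of length $\sigma/2$.

Among three unit vectors, two have inner product at least $-1/2$. Let the corresponding pieces run from $c_1$ to $d_1$ and from $c_2$ to $d_2$. Then
$$\|c_1-c_2\|,\ \|d_1-d_2\|\le\sigma/50+\sqrt3\,\sigma/4<\sigma/2.$$
Replace the two pieces by $c_1c_2$ and $d_1d_2$, and reverse the part between them. This exchange, due to Croes (1958), shortens the tour. The claim follows.

*Step 2. A path that never returns after going far.* Let $a,b\in P$ be at distance $d$. Let $\xi$ be the coordinate along $ab$, with $\xi(a)=0$. Then $0\le\xi\le d$ on $P$. Cut $P$ perpendicular to $ab$ into $2\lfloor d/(12\ell)\rfloor$ slabs of equal width $w$. We have $6\ell\le w\le9\ell$ and $w\le d/4$.

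Consider a slab $\xi_0\le\xi\le\xi_0+w$ with $\xi_0\ge d/2$. Apply Step 1 to the cross-section $Q$ of $P$ at $\xi_0+w$, taking $o$ on $ab$. For $q\in Q$, let $[q,\xi]$ be the point of the segment $aq$ with coordinate $\xi$. Since $\|q-a\|\le2\xi_0$, any two such points $p=[q,\xi]$ and $p'=[q',\xi']$ in the slab satisfy
$$\|p-p'\|\le\|q-q'\|+2w,\qquad \|q-q'\|\le4\|p-p'\|.\tag{9}$$
The second inequality follows from
$$q-q'=\frac{\xi_0+w}{\xi}(p-p')+\frac{\xi'-\xi}{\xi}(q'-a).$$

Sample $[0,S]$, including its endpoints, at spacing at most $\ell$. Define the *level* of a sample time $t$ as the largest $i$ for which there are sample times $t^0<\dots<t^i=t$ such that successive times differ by more than $\sigma/2$ and have images within $6\ell$. Because $24\ell=\sigma/100$, Step 1 shows that all levels are at most three.

At sample times set $\xi(t)=\xi_0+(1+\text{level})w/5$, and interpolate linearly. The path in this slab starts at $[o,\xi_0]$ and runs along $ab$ to $[o,\xi(0)]$. It then follows $[\tau(t),\xi(t)]$ and finishes along $ab$ at $o$. Assign the times $0$ and $S$ to its initial and final pieces, respectively.

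Suppose two points of this path, with times $t\le t'$, are within $\ell$. By (9), $\|\tau(t)-\tau(t')\|\le4\ell$. If $t'-t>\sigma$, each endpoint of a sample interval containing $t'$ has a higher level than each endpoint of one containing $t$. The $\xi$-coordinates of the two points then differ by at least $w/5>\ell$, which is impossible. Thus $t'-t\le\sigma$, and the subpath between the points has diameter at most $\sigma+2w$.

Treat the other half of $P$ by exchanging $a$ and $b$, and join all the pieces into a path from $a$ to $b$. Two points in different slabs that are within $\ell$ must lie on adjoining pieces of $ab$. The whole path therefore has the following property:

(∗) Any two of its points within distance $\ell$ bound a subpath of diameter at most $\sigma+2w$.

Every point of $P$ reaches one of the sections $Q$ by moving at most $4w$ toward $a$ or $b$. It is therefore within $\sigma+6w$ of the path.

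*Step 3. Straightening and rounding.* Set $p_0=a$. Given $p_i$, take the last point of the path within distance $\ell$ of $p_i$. Stop if it is the end of the path, and otherwise call it $p_{i+1}$.

Consecutive points $p_i$ are exactly $\ell$ apart, and all other pairs are farther apart. The procedure therefore terminates, and it gives a polygon in $P$ with at least one edge. By (∗), every point of the path is within $\sigma+2w$ of some $p_i$.

Adjacent edges meet at an angle greater than $60^\circ$. Nonadjacent edges are at distance at least $\ell/\sqrt2$. To see this, write points of the two edges as the means of independent random endpoints $Y$ and $Y'$. Each has variance at most $\ell^2/4$, so
$$\|EY-EY'\|^2\ge E\|Y-Y'\|^2-\ell^2/2\ge\ell^2/2.$$

Round each corner by the circular arc tangent to its two edges at distance $\ell/8$ from the vertex. Its radius is at least $\ell/(8\sqrt3)>\ell/14$. This gives Parts 1 and 3. Part 4 follows from $\ell+2\sigma+8w+\ell/8\le4900\ell$.

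For Part 2, suppose first that the curve between $t$ and $t'$ meets at most one rounded corner. Its tangents are then within $60^\circ$ of a fixed direction, so the chord has length at least $|t-t'|/2$. Otherwise, $\gamma(t)$ and $\gamma(t')$ are within $\ell/8$ of two nonadjacent edges. Their distance is then at least $\ell/\sqrt2-\ell/4>\ell/3$. ∎

### Proof of Lemma 2

*Step 1. Gaps are short.* Suppose that $\Delta_*\le0$ and that $\Delta_i=\Delta_*$ whenever $g_i>0$. Every balanced state has these properties. If $g_i>0$, then
$$\nu(U_i)=k_i+\Delta_i-\Delta_{i-1}\le2.\tag{10}$$

Assume $g_i>50$, and let $T$ be the unit tangent at $y_i$. For large $\ell$, the unit balls centered at $\gamma_u(t_i+3)$, $\gamma_u(t_i+6)$, and $\gamma_u(t_i+9)$ are disjoint. Each of their points $z$ satisfies
$$\|z-y_i\|\le11,\qquad (z-y_i)\cdot T\ge1.$$

Suppose another hub $y$ is at least as close to $z$ as $y_i$ is. Then $\|y-y_i\|\le22$. By (3), the parameter of $y$ is within $49$ of $t_i$, so $y$ precedes $y_i$. For large $\ell$, the unit vector from $y$ to $y_i$ is then within $1/20$ of $T$. Hence $(z-y_i)\cdot(y_i-y)>0$, which makes $z$ strictly closer to $y_i$. This is a contradiction.

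Thus $U_i$ contains the part of $P$ in all three balls. By (2) and (5), $\nu(U_i)>2$, contrary to (10). All gaps are therefore at most $50$. Every point of the route is within $55$ of a hub, and every point of $P$ is within $8000\ell$ of a hub. This proves the second assertion.

*Step 2. Fixed states.* Suppose $\tilde g=g$ and $\tilde u=u$. By the optimality conditions for the two projections:

- $g_i>0$ implies $\Delta_i=\Delta_*$;
- $\Delta_*>0$ implies $u=0$;
- $\Delta_*<0$ implies $u=1/50$.

It remains to show that $\Delta_*=0$.

If $\Delta_*>0$, then $u=0$ and $y_n=h$. Every $z\in A$ satisfies $(z-h)\cdot e\ge0$, so $A\subset U_n$. By (4) and (5), $\Delta_{n-1}=k^*-\nu(U_n)<0$, a contradiction.

If $\Delta_*<0$, then Step 1 applies, and the last hub is $\kappa h$ with $\kappa=49/50$. Let it hold groups $a,\dots,n$ and have region $W$. Since $a\ge2$ and $g_{a-1}>0$,
$$\nu(W)=k_a+\dots+k_n-\Delta_*>k^*.$$
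We show that $W\subset A\setminus A_0$. This gives $\nu(W)\le m(A)-4+1/50<k^*$, the required contradiction.

Let $z\in W$, so that $\|z-\kappa h\|\le8000\ell$. The preceding hub is on the straight part of the route, at most $50$ behind $\kappa h$. Therefore $(z-\kappa h)\cdot e\ge-25$, and
$$(z-h)\cdot e\ge\ell/300-25>13.$$
It follows that $z\notin A_0$. It also follows that $z$ is strictly closer to $h$ than to every other point of the final straight part of $\Gamma$.

If $z\notin A$, there is thus a point $y\in\Gamma$ with $\|y\|\ge\ell/3$ and $\|z-y\|\le\|z-h\|$. Its norm is less than $50000\ell$, so $\Phi_u(y)=\kappa y$. Moreover,
$$\|z-\kappa y\|^2-\|z-\kappa h\|^2=\kappa\big(\|z-y\|^2-\|z-h\|^2\big)-\kappa(1-\kappa)\big(\|y\|^2-\|h\|^2\big)\le-\frac{\ell^2}{700}.$$
Both distances on the left are at most $8000\ell$. They therefore differ by at least $\ell/(700\cdot16000)$, which exceeds $55$ for large $\ell$. A hub within $55$ of $\kappa y$ is then closer to $z$ than $\kappa h$ is. This contradicts $z\in W$. ∎

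### Proof of Lemma 3

We first describe how hubs can change. Consider a hub $a,\dots,b$ in a balanced state. For $a\le i<b-1$, the set $U_{i+1}$ is null, so $\Delta_i=\Delta_{i+1}+k_{i+1}>0$. By (6), these gaps remain zero in all nearby balanced states. If $a<b$ and the hub is noncritical, the same holds for $g_{b-1}$. Positive gaps remain positive.

Thus a noncritical hub keeps its composition locally. A critical hub either keeps its composition or splits into the two hubs $a,\dots,b-1$ and $b$.

*Part 1.* Put $g_0=g_n=1$ and $\beta_b=g_b(g_{b-1}+\Delta_{b-1})$. On balanced states, $\beta_b$ is continuous and nonnegative. It is positive exactly when $b$ is the last group of a noncritical hub.

On the set where $\beta_b>0$, the composition of that hub is locally constant and $H$ varies continuously. Since $H$ is strictly increasing, the openings $\alpha_j(s)$ are continuous in $(\omega,s)$. On this set we define a bounded continuous function $\psi^0$ that changes sign under $s\mapsto s+1$ and vanishes exactly when $s_b=s$ meets the admissibility conditions at the hub. Then $\psi_b=\beta_b\psi^0$, extended by zero where $\beta_b=0$, has the required properties.

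If $k=1$, take $\psi^0=0$. If $a=b$ and $k>1$, then $k$ is even, and we take
$$\psi^0=\sum_{j=0}^{k-1}(-1)^j(\alpha_j(s)-\pi)^+.$$
The sign change follows from $\alpha_j(s+1)=\alpha_{j+1}(s)$. At most one opening exceeds $\pi$, so the sum vanishes exactly when the fan is convex.

If $a<b$, take
$$\psi^0=\sum_{j:\,-1<s+j<\varphi}(-1)^j(\alpha_j(s)-\pi)^+\;-\;\sin(\pi s)\,\big(\langle s\rangle-\Delta_{b-1}\big)^+.\tag{11}$$
Each sector has exactly one index $j$ with $s+j\in(-1,k-1]$, and $\varphi\le k-1$ by (7). The sum thus lists each sector at most once. The omitted sectors have $s+j\in[\varphi,k-1]$, so they lie in the rear half and have opening at most $\pi$.

In particular, a term is zero when it enters or leaves the sum. Hence (11) is continuous. It changes sign under $s\mapsto s+1$. If $\langle s\rangle\le\Delta_{b-1}$, it vanishes exactly when the fan is convex.

It remains to show that (11) is nonzero when $\langle s\rangle>\Delta_{b-1}$. We may assume $\Delta_{b-1}<s<1-\Delta_{b-1}$. By (7), the sum runs over $j=-1,0,\dots,k_b-1$. Sectors $0,\dots,k_b-2$ lie in the front half and contribute nothing. The remaining indices, $-1$ and $k_b-1$, are both odd, because $b\ge2$ and $k_b$ is even. The sum is therefore nonpositive, and (11) is strictly negative.

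*Part 2.* It suffices to show that every convergent sequence in $\mathcal A$ has a subsequence along which the layouts converge to the layout of the limit. We may assume that the composition of the hubs is constant along the sequence.

At a noncritical hub of the limit, the region and the cutting angles converge, and hence so do the districts.

Next consider a critical hub of the limit that is not split along the sequence. Its fan parameter is either zero or within $\Delta_{b-1}$ of an integer, and $\Delta_{b-1}\to0$. The functions $H$ converge, so the fans converge to the $0$-fan.

Finally, suppose that the critical hub is split along the sequence. Both of its parts tend to the same point, and their regions tend in measure to its rear and front halves. Pass to a subsequence along which all cutting angles converge. Each district then tends either to a whole half or to the intersection of a half with a wedge of opening at most $\pi$. Up to a null set, this limit is a single sector of that half, and it has $\nu$-mass one. Each half has only one partition into sectors of mass one. Together, these two partitions form the $0$-fan. ∎

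### Proof of Lemma 4

For a district $D$, define its *core* as $D^\delta=\{z:B(z,\delta)\subset D\}$. By convexity, the volume of $D\setminus D^\delta$ is at most $\delta$ times the surface area of $P$. Since $m$ has a density, we can fix $\delta\in(0,1]$ so that, in every layout, the points outside all cores have $m$-mass at most $\eta/4$. By (5), all cores are then nonempty.

Let a layout have districts $D_j$ with hubs $h_j$. Call points $x_1,\dots,x_M\in P$ *good* if $\|x_j-h_j\|<\delta/2$ for all $j$ and
$$(x_j-x_i)\cdot\Big(z-\frac{h_i+h_j}{2}\Big)>\frac\delta2\,\|x_j-x_i\|\qquad\text{for all }i\ne j,\ z\in D_j^\delta.\tag{12}$$
Good points are distinct. They also satisfy $(x_j-x_i)\cdot(z-(x_i+x_j)/2)>0$ on $D_j^\delta$, so $D_j^\delta\subset V_j$. Both $m(D_j)$ and $m(V_j)$ therefore lie between $m(D_j^\delta)$ and $m(D_j^\delta)+\eta/4$. It remains to choose good points continuously.

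*Good points exist.* At each hub we choose vectors $v_j$ in the plane of $T$ and $T^\perp$, and we set $x_j=h_j+\varepsilon v_j$.

- If $k=1$, take $v_j=0$.
- If $k=2$, both openings equal $\pi$. Take the two unit normals of the dividing hyperplane, each pointing into its sector.
- If $k\ge3$ and all openings are less than $\pi$, circumscribe a polygon about the unit circle with sides perpendicular to the cutting rays. Let $v_j$ be its vertex in sector $j$.

For two sectors at the same hub, these choices give $v_j\ne v_i$ and $(v_j-v_i)\cdot(z-h_j)\ge0$ throughout wedge $j$. On the core, the left side is thus at least $\delta\|v_j-v_i\|$, which gives (12).

If $k\ge3$ and one opening equals $\pi$, first turn one of its rays slightly so that all openings are less than $\pi$. Make the turn small enough that $B(z,3\delta/4)$ remains in wedge $j$ for every $j$ and every $z\in D_j^\delta$. The same argument then gives (12).

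For districts at different hubs,
$$(h_j-h_i)\cdot\Big(z-\frac{h_i+h_j}{2}\Big)\ge\delta\|h_j-h_i\|\qquad\text{on }D_j^\delta,$$
so (12) holds for small $\varepsilon>0$. The hubs are interior to $P$, so the remaining requirements also hold for small $\varepsilon$.

*Good points remain good nearby.* By Lemma 3, the districts of nearby layouts are matched uniquely by closeness in measure. Suppose districts converge in measure to $D$, and points of their cores converge to $z$. Then $B(z,\delta)\subset D$, because $D$ is closed. A sequence of violations of (12) would therefore give a violation in the limit. Hence points that are good for one admissible pair remain good on a neighborhood of it.

*Good points can be averaged.* For a fixed layout, the good vectors form a convex set, since (12) requires a concave function of $(x_i,x_j)$ to be positive. Cover the compact set $\mathcal A$ by finitely many of the neighborhoods just described, and take a subordinate partition of unity. For each district, average the points assigned to it by these neighborhoods. The resulting points are good and vary continuously. ∎

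### Proof of Lemma 5

First suppose that $\Omega$ is finite dimensional. After a homeomorphism, we may take it to be a closed unit ball. The map
$$(\omega,\mathbf s)\mapsto\big(\omega-\Theta(\omega,\mathbf s),\ \psi_1(\omega,s_1),\dots,\psi_n(\omega,s_n)\big)$$
is a section of a vector bundle over $\Omega\times(\mathbb R/\mathbb Z)^n$. The bundle is the sum of a trivial bundle and $n$ Möbius line bundles, and its rank equals the dimension of its base.

Suppose this section has no zero. Deform it linearly to
$$(\omega,\ \sin\pi s_1,\dots,\sin\pi s_n).$$
No zero appears on the boundary, because $\omega=(1-t)\Theta(\omega,\mathbf s)$ is impossible when $t>0$ and $\|\omega\|=1$. The final section has exactly one zero, and that zero is nondegenerate. However, the intersection number modulo two with the zero section is invariant under deformations that have no boundary zeros (Guillemin and Pollack 1974, Chapter 2). This is a contradiction.

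In general, choose a finite $1/q$-net of $\Omega$, and let $\Omega_q$ be its convex hull. A partition of unity gives a continuous map $\Omega\to\Omega_q$ that moves no point more than $2/q$. Compose $\Theta$ with this map and apply the finite-dimensional case on $\Omega_q$. As $q\to\infty$, a subsequence of the resulting pairs converges to the required pair. ∎
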